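\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{con}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathbf{1}}

\begin{document}
\title{Partitioning and Censoring Preserve Differential Privacy:\\ Subsample-and-Aggregate without Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subsample-and-aggregate splits a dataset at random into $P$ partitions, runs an estimator on each, and adds noise to a summary of the results. Liu, Zhou, Li, Honaker and Shen (2023) raised the question of how much formal privacy the random split provides, and suggested that it may be little. We prove that the split can provide all of it. With no added noise, the majority vote, a censored and rounded count, and a rounded median of the partition-level results are $(\epsilon,\delta)$-differentially private with $\epsilon=O(\sqrt{\log(1/\delta)/P})$ for large $P$. This holds for every black-box estimator and every dataset, although every record is used. We also find the exact limit of noise-free aggregation under random pairing. The majority vote satisfies Gaussian differential privacy with parameter $(2+2\sqrt2+o(1))/\sqrt P$, up to a negligible additive term. For small $\delta$, no nonconstant deterministic symmetric rule is asymptotically more private, and zero-inflated data are a worst case. Finally, we construct a noise-free private confidence interval for a group mean difference that asymptotically coincides with the non-private one.

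\vspace{6pt}
\noindent\textbf{keywords}: differential privacy, subsample-and-aggregate, random partitioning, censoring, median of means, zero inflation, random perfect matching
\end{abstract}

\section{Introduction}
\subsection{Background}
Subsample-and-aggregate (SA) \cite{NRS,Smith} is the standard way to obtain differential privacy (DP) for an estimator whose sensitivity is large or unknown. The data are split into $P$ disjoint partitions, so one record affects only one of the $P$ partition-level results. These results are then combined by a randomized aggregator. The split is usually random, but the privacy proof treats it as fixed and credits the whole guarantee to the aggregator's noise.

Liu et al.\ \cite{PAC} use partitioning and censoring to compare the means of two groups of zero-inflated, right-skewed data. They leave it open whether random partitioning and pairing give a formal privacy guarantee, and anticipate that any such guarantee may be a minor part of the total. There are good reasons for doubt. A partition uses every record, so amplification by subsampling does not apply. The average of equal-sized partition means does not depend on the split at all. Moreover, an adversary may choose both the data and the estimator so as to make the split irrelevant.

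We show that such an adversary must fail. A random partition conserves additive statistics, but a yes/no vote that is far from unanimous is always far from additive. Its count therefore fluctuates on the scale $\sqrt P$, while one record moves it by at most one.

\subsection{Our Contributions}
In all of our privacy results, the data and the estimator are arbitrary, and the only randomness is the secret split.

\emph{First}, the number of partitions voting yes is DP once it is censored at both ends and rounded to an even number (Theorem~\ref{thm:count}). So is the supermajority label of an ensemble (Corollary~\ref{cor:label}).

\emph{Second}, one split suffices to release a numerical estimate. We give a deterministic symmetric aggregator that always returns an approximate median and makes SA private (Theorem~\ref{thm:median}). Applied to means, it is a private median-of-means estimator without noise.

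\emph{Third}, we determine the best privacy that random pairing can give. For $\log P\ll\log(1/\delta)\ll P$, the smallest $\epsilon$ achieved by a nonconstant deterministic symmetric aggregator of votes is
\[
(2+2\sqrt2+o(1))\sqrt{2\log(1/\delta)/P},
\]
and the ordinary majority vote achieves it (Theorems~\ref{thm:gdp} and~\ref{thm:opt}).

\emph{Lastly}, dispensing with noise need not cost efficiency. With repeated splits we obtain a private interval for a group mean difference that agrees with the non-private Welch interval to first order (Theorem~\ref{thm:eff}).

\subsection{Related Work}
To our knowledge, all earlier SA mechanisms with a worst-case guarantee inject randomness beyond the split. This includes those for estimation \cite{NRS,Smith,PAC}, those for prediction \cite{PATE,DF}, and recent black-box mechanisms \cite{SS,BLMS}. Amplification by random allocation \cite{FS} likewise starts from a noisy mechanism.

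The closest noise-free result is that of Liu, Jia and Gong \cite{LJG} for bagging. Their $\delta$ is the probability that a given record is used, which equals one for a partition. Sampling followed by suppression of small counts \cite{LQS} also relies on leaving records out. Noiseless privacy \cite{BBGLT,BGKS}, including its application to voting rules \cite{LLXZ}, assumes that the data are random and unknown to the adversary. Some specific randomized algorithms are private under a lower bound on the spread of their input, such as the Johnson--Lindenstrauss transform \cite{BBDS} and hashed cardinality sketches \cite{SST,DTT}. The sketching results concern votes such as ``is this bucket nonempty?''. Ours cover every vote.

Several proof ideas are borrowed. The binomial mechanism is from \cite{DKMMN}, and the search for a hidden noise component follows the privacy blanket of \cite{BBGN}. That Boolean functions resist being additive is the theme of \cite{FKN}. Lemma~\ref{lem:conc} uses the size-bias argument of \cite{AB}. Deriving local limit theorems from zero-free regions follows \cite{LPRS,JPSS}.

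Section~\ref{sec:prelim} collects the results we cite. Section~\ref{sec:method} defines the mechanisms, and Section~\ref{sec:theory} states their guarantees. Section~\ref{sec:case} shows that natural simplifications of them fail, and Section~\ref{sec:disc} discusses limitations. The supplementary materials contain all proofs.

\section{Preliminaries}\label{sec:prelim}
Throughout, $0<\epsilon<1$, $0<\delta\le1/2$, $L=\log(1/\delta)$ and $\kappa=2+2\sqrt2$. The letters $C,c$ denote positive constants, absolute unless stated otherwise, that may change between occurrences. The standard normal density, CDF and upper tail are $\phi,\Phi,\bar\Phi$.

\subsection{Differential privacy}
\begin{defn}[$(\epsilon,\delta)$-DP \cite{DKMMN}]
Write $Y\approx_{\epsilon,\delta}Y'$ if $\Pr(Y\in E)\le e^\epsilon\Pr(Y'\in E)+\delta$ for every event $E$, and likewise with $Y,Y'$ exchanged. A mechanism $\M$ is $(\epsilon,\delta)$-DP if $\M(X)\approx_{\epsilon,\delta}\M(X')$ for all neighboring datasets $X,X'$.
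\end{defn}

We use the following standard properties \cite{DR}. The relation $\approx_{\epsilon,\delta}$ is preserved by post-processing and by mixing. Altering both variables on events of probability $\delta'$ increases $\delta$ by at most $4\delta'$. Datasets $j$ steps apart satisfy
\begin{equation}\label{eq:group}
\Pr(\M(X)\in E)\le e^{j\epsilon}\{\Pr(\M(X')\in E)+j\delta\}.
\end{equation}
An adaptive composition of $T$ mechanisms is $(\epsilon,\delta)$-DP if each is $(\epsilon/\sqrt{8T\log(2/\delta)},\,\delta/(2T))$-DP.

A mechanism satisfies $\mu$-Gaussian DP \cite{DRS} if $\Pr(\M(X)\in E)\le\Gamma_\mu(\Pr(\M(X')\in E))$ for all neighbors and events, where $\Gamma_\mu(p)=\Phi(\Phi^{-1}(p)+\mu)$. The function $\Gamma_\mu$ is increasing and concave, and
\begin{equation}\label{eq:convert}
p\le\Gamma_\mu(p)\le e^\epsilon p+\delta/2\qquad\text{for }\epsilon=\mu\sqrt{2L}+\mu^2/2.
\end{equation}

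\subsection{Two results on graphs}
\begin{fact}[Ahlswede and Katona \cite{AK}; see {\cite[Theorem 1.3]{RW}}]\label{fact:AK}
Let $G$ be a symmetric $[0,1]$-valued function of two elements of a finite set, and let $U,V$ be independent uniform elements. Put $q=\E G(U,V)$ and $d(u)=\E G(u,V)$. Then
$\E d(U)^2\le\max\{q^{3/2},\,(1-q)^{3/2}+2q-1\}$.
\end{fact}

\begin{fact}[Barvinok {\cite[Theorem 2.3]{Bar}}]\label{fact:Bar}
Let $(A_{uv})$ be a symmetric complex matrix of even order with all $|A_{uv}-1|\le1/2$. Then the sum of $\prod_{\{u,v\}\in M}A_{uv}$ over all perfect matchings $M$ of the index set is nonzero.
\end{fact}

\section{Methods}\label{sec:method}
\subsection{Problem Setting}
The records are divided into $2P$ \emph{cells}, in a way that does not depend on their values. The cells may be public and of unequal sizes. A \emph{black box} $f$ assigns to each unordered pair of cells a value $f(u,v)$ computed from the data in those two cells. We draw a secret, uniformly random pairing of the cells. The $P$ pairs are the \emph{partitions}, and $z_1,\dots,z_P$ are their $f$-values. An \emph{aggregator} is a deterministic symmetric function of $z_1,\dots,z_P$. Datasets are neighbors if they differ within one cell, so our guarantees protect whole cells and, in particular, single records.

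The usual random splits have this form. A uniform split into $P$ parts of equal even size is a uniform split into $2P$ cells followed by a random pairing. The same is true of independent uniform assignment of records to $P$ buckets.

It is also true of the manual two-group split in \cite{PAC} when $2P$ divides the group sizes $n_0$ and $n_1$. There, let $a_u$ be the treatment mean minus the control mean in cell $u$. The partition-level difference is
\begin{equation}\label{eq:md}
f(u,v)=(a_u+a_v)/2 .
\end{equation}
For independent samples from the two groups, write $\theta$ for the population mean difference and $\tau^2=\sigma_0^2/n_0+\sigma_1^2/n_1$ for the variance of the non-private estimator $\bar y_1-\bar y_0$.

\subsection{Majority vote and censored count}
Suppose $f$ takes values in $\{0,1\}$, and let $N=\sum_jz_j$. The \emph{majority vote} is $\I\{N>P/2\}$. For $0<k<P/2$, the \emph{censored count} is
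\[
\tilde N_k=\min\big\{\max\{2\lfloor N/2\rfloor,\,k\},\,P-k\big\}.
\]

\subsection{Rounded median}
Suppose the values of $f$ have been clipped and rounded to a public grid, labeled $0,\dots,2^h-1$. The next aggregator is a binary search that stops at a roughly balanced point. Its tolerance widens at each step.

\begin{alg}[rounded median]\label{alg:med}
Start with $[a,b)=[0,2^h)$. For $i=1,\dots,h$, put $t=(a+b)/2$ and $\rho_i=0.35-0.05\,i/h$, and do the following.
\begin{enumerate}
\item (Low test.) If $\#\{j:z_j<t\}<\rho_iP$, set $a=t$.
\item (High test.) Otherwise, if $\#\{j:z_j\ge t\}<\rho_iP$, set $b=t$.
\item Otherwise, stop and return $t$.
\end{enumerate}
If the loop finishes, return $a$.
\end{alg}

\subsection{Trimmed mean}
A trimmed mean is an integral of censored counts. We evaluate each count on a new pairing of the same cells, so that the pairing errors average out.

\begin{alg}[trimmed mean and standard error]\label{alg:trim}
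The input includes a public bound $R\ge1$. Put $\alpha=P^{-0.05}$ and $K=\lceil P^{0.6}\rceil$. A call to $\mathrm{Count}(t)$ draws a fresh pairing and returns $\tilde N_{\alpha P}/P$ for the votes $\I\{z_j\le t\}$.
\begin{enumerate}
\item Run $\lceil\log_2(4R^2P)\rceil$ bisection steps on $[-2R,2R]$, moving right when $\mathrm{Count}(t)<1/4$. Call the final midpoint $l$. Obtain $u$ in the same way with $3/4$.
\item Put $\hat s=|u-l|/(2\Phi^{-1}(3/4))$, $a=l-\hat s\log P$ and $b=l+\hat s\log P$.
\item With $t_i=a+(b-a)i/K$, return the standard error $\hat s/\sqrt P$ and the estimate
\[
\hat\theta=b-\frac{b-a}{K}\sum_{i=1}^K\frac{\mathrm{Count}(t_i)-\alpha}{1-2\alpha}.
\]
\end{enumerate}
\end{alg}

\section{Theoretical Analysis}\label{sec:theory}
\subsection{Privacy from a single random partition}
\begin{theorem}[privacy of the censored count]\label{thm:count}
If $k\ge C\sqrt{PL}/\epsilon$, then $\tilde N_k$ is $(\epsilon,\delta)$-DP for every $\{0,1\}$-valued black box.
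\end{theorem}

\begin{corollary}[privacy of the supermajority label]\label{cor:label}
Let $f$ take values in any set. Release the value taken by at least $2\lceil P/3\rceil$ partitions, or $\bot$ if there is none. This is $(\epsilon,\delta)$-DP if $P\ge CL/\epsilon^2$.
\end{corollary}

Censoring has a different role here than in \cite{PAC}, where it lowers sensitivity. The count already has sensitivity one. Censoring hides the near-unanimous range, which is the only range in which the partition can fail to supply enough randomness.

\begin{theorem}[privacy of the rounded median]\label{thm:median}
The output $y$ of Algorithm~\ref{alg:med} always satisfies $\#\{j:z_j\le y\}\ge0.3P$ and $\#\{j:z_j\ge y\}\ge0.3P$. If
\[
P\ge C\{L/\epsilon^2+h^2\log(h/\delta)\},
\]
then it is $(\epsilon,\delta)$-DP for every black box with values in $\{0,\dots,2^h-1\}$.
\end{theorem}

All $h$ steps use the same pairing, and there is no composition loss in $\epsilon$. For the mean difference \eqref{eq:md}, Chebyshev's inequality gives $\Pr(|z_j-\theta|>3\tau\sqrt P)\le1/9$. If the grid's range contains $\theta$, Hoeffding's inequality then bounds the error by $3\tau\sqrt P$ plus one grid step, with probability at least $1-e^{-P/15}$. This is the usual sub-Gaussian guarantee of the median of means, and it needs only finite variances.

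\subsection{Exact privacy of random pairing}
\begin{theorem}[Gaussian DP of the majority vote]\label{thm:gdp}
For every $\gamma>0$ there are $c_\gamma>0$ and $P_\gamma$ such that the following holds for $P\ge P_\gamma$. For every $\{0,1\}$-valued black box, all neighbors $X,X'$ and $y\in\{0,1\}$, the majority vote $\M$ satisfies
\[
\Pr(\M(X)=y)\le\Gamma_{(\kappa+\gamma)/\sqrt P}\big(\Pr(\M(X')=y)\big)+e^{-c_\gamma P}.
\]
\end{theorem}

\begin{theorem}[the majority vote is the most private aggregator]\label{thm:opt}
Fix the cells, each with at least one record from each group. Let $\epsilon^*(P,\delta)$ be the infimum of the $\epsilon$ for which some nonconstant aggregator on $\{0,1\}^P$ is $(\epsilon,\delta)$-DP for every black box. If $P\to\infty$, $L/\log P\to\infty$ and $L/P\to0$, then
\[
\epsilon^*(P,\delta)=(2+2\sqrt2+o(1))\sqrt{2L/P},
\]
and the majority vote attains this value. The lower bound holds already for the vote $\I\{a_u+a_v>0\}$, with nonnegative outcomes and neighbors that differ in one record.
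\end{theorem}

Three remarks help to interpret these results. \emph{First}, a worst case for the majority vote is zero-inflated. A fraction $1/\sqrt2$ of the cells contain only zeros, and a partition votes yes if it contains a purchase. \emph{Second}, in this range of $\delta$ the term $L/\epsilon^2$ in Theorem~\ref{thm:median} is necessary, because an approximate median is nonconstant on binary inputs. \emph{Third}, the effect is large on the scale of \cite{PAC}. At their case-study value $P=800$, the leading term is $\mu\approx0.17$ per vote. This corresponds to a zero-concentrated DP budget of $\mu^2/2\approx0.015$, near the strict end of the range they simulate.

\subsection{Efficiency of noise-free inference}
\begin{con}\label{con}
Along a sequence of problems with $P\to\infty$, the cells are i.i.d.\ and $f$ is a symmetric function of the data in two cells. There are $|\theta|\le R$ and $s\in[1/R,R]$ such that $(f(1,2)-\theta)/s$ has bounded third absolute moment, and its CDF $F$ satisfies $\int|F-\Phi|=o(P^{-1/2})$.
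\end{con}

\begin{theorem}[privacy and efficiency of the trimmed mean]\label{thm:eff}
Suppose $P\ge C$, $\log R\le\sqrt P$ and $\log(P/\delta)/\epsilon\le P^{0.1}$. Then Algorithm~\ref{alg:trim} is $(\epsilon,\delta)$-DP for every real-valued black box. If Condition~\ref{con} also holds, then
\[
\hat\theta=\bar f+o_p(s/\sqrt P)\qquad\text{and}\qquad\hat s/s\to1\text{ in probability},
\]
where $\bar f$ is the average of $f$ over all pairs of cells.
\end{theorem}

For the mean difference \eqref{eq:md}, we have $\bar f=\bar y_1-\bar y_0$ and $s=\tau\sqrt P$. Let $n=\min(n_0,n_1)$, and let $B$ bound the standardized third absolute moments of the two groups. The bound $B$ may grow with $n$, as it does under increasing zero inflation. The Lyapunov ratio of $f(1,2)$ is at most $B\sqrt{P/n}$. By the $L^1$ Berry--Esseen theorem \cite{Gold} this ratio bounds $\int|F-\Phi|$, and by Rosenthal's inequality it controls the third moment. So Condition~\ref{con} holds when $P=o(\sqrt n/B)$ and $\theta,s$ lie in the stated ranges.

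In that case, for fixed $\beta\in(0,1)$, the interval $\hat\theta\pm\Phi^{-1}(1-\beta/2)\,\hat s/\sqrt P$ has asymptotic coverage $1-\beta$. Its endpoints differ from those of the Welch interval by $o_p(\tau)$.

\section{Case Studies}\label{sec:case}
The following examples show why the mechanisms have the form they do.

\emph{Rounding is needed.} Give each cell a bit, with half of the bits equal to one, and let $f$ be the exclusive or. Then $N$ is near $P/2$ and is almost never censored. Its parity is the parity of the sum of all bits, so it reveals any one bit given the others.

\emph{Censoring at order $\sqrt P$ is needed.} Let a partition vote yes if it contains one of $m$ nonzero cells. Then $N=m$ with probability at least $1-m^2/P$. If $k=o(\sqrt P)$, take an odd $m$ just above $k+1$. The censored count distinguishes $m$ from $m+1$ with probability tending to one.

\emph{The exact median needs $\delta\ge1/(2P)$.} Let $P$ be odd. Let $f=1$ on pairs containing a marked cell. On other pairs, let $f=2$ if the pair contains a nonzero cell and $f=0$ if not. As the other cells become nonzero one at a time, the number of 2's rises from $0$ to $P-1$ in steps of at most one. So for one of these $2P$ datasets, the median equals $1$ with probability at least $1/(2P)$. That output is impossible once the mark is removed.

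\emph{A pairing cannot be reused freely.} In the previous example, the majority votes on $\I\{f\ge1\}$ and $\I\{f\ge2\}$ together reveal the median if they share a pairing.

\emph{Pairing across groups alone is not enough.} Suppose fixed treatment portions are randomly matched with fixed control portions. If all control outcomes are zero, the multiset of differences is deterministic.

\section{Discussion}\label{sec:disc}
The random split in SA is itself a privacy mechanism, provided that it is kept secret and drawn afresh for each release. For a yes/no decision, the ordinary majority vote needs no modification. For an estimate, it suffices to coarsen the aggregator deterministically.

There are limitations. The guarantees have $\delta>0$. They need order $L/\epsilon^2$ partitions, whereas a noisy vote needs only order $1/\epsilon$ \cite{DF}. The sharp constant is asymptotic, and the constants in the finite-sample theorems have not been optimized. We also do not claim that the six estimators of \cite{PAC} remain private if their noise is simply removed.

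Two questions remain open. One is whether the efficiency in Theorem~\ref{thm:eff} can be reached with a single pairing. The other is the best constant when the cells are large and are themselves random and secret. Our privacy guarantees apply in that case, but the lower bound of Theorem~\ref{thm:opt} does not.

\begin{thebibliography}{99}\small
\bibitem{AK} R. Ahlswede and G. O. H. Katona. Graphs with maximal number of adjacent pairs of edges. \emph{Acta Math. Acad. Sci. Hungar.}, 1978.
\bibitem{AB} R. Arratia and P. Baxendale. Bounded size bias coupling: a Gamma function bound, and universal Dickman-function behavior. \emph{Probab. Theory Related Fields}, 2015.
\bibitem{BBGN} B. Balle, J. Bell, A. Gasc\'on and K. Nissim. The privacy blanket of the shuffle model. \emph{CRYPTO}, 2019.
\bibitem{Bar} A. Barvinok. Approximating permanents and hafnians. \emph{Discrete Analysis}, 2017. arXiv:1601.07518.
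\bibitem{BGKS} R. Bassily, A. Groce, J. Katz and A. Smith. Coupled-worlds privacy. \emph{FOCS}, 2013.
\bibitem{BBGLT} R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman and A. Thakurta. Noiseless database privacy. \emph{ASIACRYPT}, 2011.
\bibitem{BBDS} J. Blocki, A. Blum, A. Datta and O. Sheffet. The Johnson--Lindenstrauss transform itself preserves differential privacy. \emph{FOCS}, 2012.
\bibitem{BLMS} G. Brown, E. Linder, M. Majid and V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.
\bibitem{DTT} C. Dickens, J. Thaler and D. Ting. Order-invariant cardinality estimators are differentially private. \emph{NeurIPS}, 2022.
\bibitem{DRS} J. Dong, A. Roth and W. J. Su. Gaussian differential privacy. \emph{J. R. Stat. Soc. B}, 2022.
\bibitem{DF} C. Dwork and V. Feldman. Privacy-preserving prediction. \emph{COLT}, 2018.
\bibitem{DKMMN} C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov and M. Naor. Our data, ourselves: privacy via distributed noise generation. \emph{EUROCRYPT}, 2006.
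\bibitem{DR} C. Dwork and A. Roth. \emph{The Algorithmic Foundations of Differential Privacy}. Now Publishers, 2014.
\bibitem{FS} V. Feldman and M. Shenfeld. Privacy amplification by random allocation. arXiv preprint, 2025.
\bibitem{FKN} E. Friedgut, G. Kalai and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. \emph{Adv. Appl. Math.}, 2002.
\bibitem{Gold} L. Goldstein. Bounds on the constant in the mean central limit theorem. \emph{Ann. Probab.}, 2010.
\bibitem{JPSS} V. Jain, W. Perkins, A. Sah and M. Sawhney. Approximate counting and sampling via local central limit theorems. \emph{STOC}, 2022.
\bibitem{LPRS} J. Lebowitz, B. Pittel, D. Ruelle and E. Speer. Central limit theorems, Lee--Yang zeros, and graph-counting polynomials. \emph{J. Combin. Theory A}, 2016.
\bibitem{LQS} N. Li, W. Qardaji and D. Su. On sampling, anonymization, and differential privacy. \emph{ASIACCS}, 2012.
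\bibitem{LLXZ} A. Liu, Y. Lu, L. Xia and V. Zikas. How private are commonly-used voting rules? \emph{UAI}, 2020.
\bibitem{PAC} F. Liu, R. Zhou, Y. P. Li, J. Honaker and M. Shen. Privacy-preserving inference of group mean difference in zero-inflated right skewed data with partitioning and censoring. arXiv:2304.04359, 2023.
\bibitem{LJG} H. Liu, J. Jia and N. Z. Gong. On the intrinsic differential privacy of bagging. arXiv:2008.09845, 2020.
\bibitem{NRS} K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. \emph{STOC}, 2007.
\bibitem{PATE} N. Papernot, M. Abadi, \'U. Erlingsson, I. Goodfellow and K. Talwar. Semi-supervised knowledge transfer for deep learning from private training data. \emph{ICLR}, 2017.
\bibitem{RW} C. Reiher and S. Wagner. Maximum star densities. \emph{Studia Sci. Math. Hungar.}, 2018. arXiv:1708.01822.
\bibitem{Smith} A. Smith. Privacy-preserving statistical estimation with optimal convergence rates. \emph{STOC}, 2011.
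\bibitem{SST} A. Smith, S. Song and A. Thakurta. The Flajolet--Martin sketch itself preserves differential privacy. \emph{NeurIPS}, 2020.
\bibitem{SS} G. F. Steinke and T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322, 2025.
\end{thebibliography}

\clearpage
\section*{Supplementary Materials: Proofs}
\subsection*{Conventions and lemmas}
Let $U,V,U',V'$ be independent uniform cells. A function on pairs is extended to the diagonal by any of its permitted values. Probabilities for up to four distinct random cells differ from those for independent cells by $O(1/P)$.

\emph{Conditioning on the partner.} Suppose $X,X'$ differ in one cell. Given the partner of that cell, the other $2P-2$ cells are paired uniformly and give the same values under both datasets. The remaining partition has a fixed value under each dataset. By mixing, it suffices to prove privacy conditionally on the partner.

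\emph{Switching.} Let $\Pi$ be a uniform ordering of the cells. Cut it into $\lfloor P/2\rfloor$ consecutive quadruples, and pair the last two cells if $P$ is odd. For the $i$th quadruple $(u,v,u',v')$, toss a fair coin $\xi_i$. Use the pairs $\{u,v\},\{u',v'\}$ if $\xi_i=0$, and $\{u,v'\},\{u',v\}$ if $\xi_i=1$. The resulting pairing is uniform. For a symmetric scalar or vector function $w$, its sum $S$ over the pairing satisfies
\begin{equation}\label{eq:switch}
S=S_0(\Pi)+\sum_i\xi_iD_i,\qquad D_i=w(u,v')+w(u',v)-w(u,v)-w(u',v').
\end{equation}
Write $D$ for the last expression evaluated at $(U,V,U',V')$.

\begin{lemma}[concentration]\label{lem:conc}
Cut $\Pi$ into consecutive $r$-tuples, $r\in\{2,4\}$, and let $Z$ count those in a given family of tuples of distinct cells. Then $\Pr(|Z-\E Z|\ge x)\le2\exp\{-cx^2/(\E Z+x)\}$ for $x>0$.
\end{lemma}
\begin{proof}
Assume $m=\E Z>0$. Draw a tuple uniformly from the family, independently of $\Pi$, and move it into the first $r$ positions by at most $r$ transpositions. The new ordering is uniform conditionally on its first tuple being in the family, and its count satisfies $Z'\le Z+5$. By symmetry among the tuples, $M(\lambda)=\E e^{\lambda Z}$ has derivative $m\E e^{\lambda Z'}$. This is at most $me^{5\lambda}M(\lambda)$ for $\lambda\ge0$, and at least that for $\lambda\le0$. Thus $\log M(\lambda)\le m(e^{5\lambda}-1)/5$ for all real $\lambda$. So $Z/5$ obeys the Chernoff bounds of a Poisson variable with mean $m/5$.
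\end{proof}

\begin{lemma}[binomial mechanism]\label{lem:bin}
Let $B\sim\mathrm{Bin}(m,1/2)$ with $m\ge CL/\epsilon^2$. Then $B\approx_{\epsilon,\delta}B+j$ for every integer $|j|\le4$.
\end{lemma}
\begin{proof}
By Hoeffding's inequality, $|B-m/2|\le\sqrt{mL}$ except with probability $2\delta^2\le\delta$. Within $\sqrt{mL}+5$ of $m/2$, the ratio $(m-b+1)/b$ of consecutive probabilities is $\exp O(\sqrt{L/m})$. For large $C$ it lies in $[e^{-\epsilon/4},e^{\epsilon/4}]$.
\end{proof}

Now let $G$ be symmetric and $\{0,1\}$-valued, with $q,d$ as in Fact~\ref{fact:AK}, and let $N$ be its sum over the pairing. Define
\[
g(u,v)=G(u,v)-d(u)-d(v)+q,\qquad \eta=\E g(U,V)^2=q(1-q)-2\V d(U).
\]
If $G$ or $1-G$ indicates that both cells belong to a set of density $s$, direct calculation gives $\eta=s^2(1-s)^2$.

\begin{lemma}[a split vote is not additive]\label{lem:var}
For every such $G$,
\[
\sqrt\eta\ge(2/\kappa)\min(q,1-q),\qquad\Pr(D\ne0)\ge\eta,\qquad\V N=P\eta+O(1).
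\]
\end{lemma}
\begin{proof}
By Fact~\ref{fact:AK}, $\V d(U)\le s^3-s^4$ for $s=\sqrt q$ or $s=\sqrt{1-q}$. For that $s$, we get $\eta\ge s^2(1-s)^2$. If $s\ge s'\ge0$ and $s^2+s'^2=1$, then $s(1-s)-s'(1-s')=(s-s')(1-s-s')\le0$. So the bound holds with $s^2=\max(q,1-q)$. For this $s$,
\[
s(1-s)=\frac{s}{1+s}\min(q,1-q)\ge(\sqrt2-1)\min(q,1-q),
\]
and $\sqrt2-1=2/\kappa$.

Replacing $G$ by $g$ leaves $D$ unchanged and makes its four terms orthogonal. Thus $\E D^2=4\eta$, and the second claim follows from $D^2\le4$.

Finally, $N$ is a constant plus $\sum_jg(e_j)$, where $e_1,\dots,e_P$ are the pairs. All row sums of $g$ vanish, and its trace $T$ is $O(P)$. Hence $\E g(e_1)=O(1/P)$, and also $\E g(e_1)^2=\eta+O(1/P)$. The sum of $g$ over ordered pairs of distinct cells outside $e_1$ is $-T+O(1)$. Therefore
\[
\E g(e_1)g(e_2)=\frac{-T\,\E g(e_1)+O(1)}{(2P-2)(2P-3)}=O(P^{-2}).
\]
Summing variances and covariances proves the third claim.
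\end{proof}

\begin{lemma}[cumulant bound]\label{lem:cum}
The function $\Lambda(t)=\log\E e^{tN}$ is analytic on the complex disc $|t|<0.4$, and $|\Lambda'''(t)|\le CP$ for $|t|\le0.2$.
\end{lemma}
\begin{proof}
Since $e^{0.4}-1<1/2$, Fact~\ref{fact:Bar} with $A_{uv}=e^{tG(u,v)}$ shows that $\E e^{tN}$ has no zero in the disc. Also $\Lambda(0)=0$ and $\operatorname{Re}\Lambda\le0.4P$. The Borel--Carath\'eodory inequality gives $|\Lambda|\le CP$ on $|t|\le0.3$, and Cauchy's estimate completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:count}}
Condition on the partner. Let $N_0$ be the count over the other $P-1$ pairs, and compute $q$ on their cells. It suffices to compare the outputs at $N_0$ and $N_0+1$. Put $\alpha=k/P$. By hypothesis, $\alpha^2P$ is at least a large multiple of $L/\epsilon^2$.

If $q\le\alpha/2$, Lemma~\ref{lem:conc} shows that both outputs equal $k$, except with probability $2e^{-c\alpha P}\le\delta$. If $q\ge1-\alpha/2$, the same argument for the no votes shows that both equal $P-k$ with that probability.

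Otherwise, Lemma~\ref{lem:var} gives $\nu\in\{1,2\}$ with $\Pr(|D|=\nu)\ge c\alpha^2$. This dominates the $O(1/P)$ correction for distinct cells. By Lemma~\ref{lem:conc}, except with probability $\delta/2$, the number $m$ of quadruples with $|D_i|=\nu$ is at least $c\alpha^2P$. Fix such a $\Pi$ and the coins of all other quadruples. By \eqref{eq:switch},
\[
N_0=b+\nu B,\qquad B\sim\mathrm{Bin}(m,1/2),
\]
for a fixed integer $b$. If $\nu=1$, adding one to $N_0$ amounts to adding one to $B$. If $\nu=2$, then $\lfloor N_0/2\rfloor=\lfloor b/2\rfloor+B$, and adding one to $N_0$ either leaves this unchanged or amounts to adding one to $B$. Lemma~\ref{lem:bin}, with $\delta/2$, and post-processing finish the proof. \qed

\subsection*{Proof of Corollary \ref{cor:label}}
Condition on the partner, and let $y$ be the most frequent value among pairs of the remaining cells. Every other value has frequency at most $1/2$. Merge these other values into classes for as long as some two classes have total frequency at most $1/2$. At most three classes remain. By Lemma~\ref{lem:conc}, no value other than $y$ reaches the threshold under either dataset, except with probability $Ce^{-cP}$. Since the threshold is even, whether $y$ reaches it is a function of $\tilde N_{P/4}$ for the vote $\I\{f=y\}$. The preceding proof, which was conditional on the partner, applies to that count. \qed

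\subsection*{Proof of Theorem \ref{thm:median}}
If the algorithm stops early, the rank claim follows from $\rho_i\ge0.3$. Otherwise $b=a+1$, fewer than $0.35P$ values are below $a$, and fewer than $0.35P$ are at least $b$. The claim again follows.

\emph{Step 1: at most two tests are in doubt.} Condition on the partner. On the remaining cells, let $F(t)=\Pr(f(U,V)<t)$. Put $\gamma=0.05/h$. Except with probability $Che^{-cP/h^2}$, under both datasets we have
\begin{equation}\label{eq:unif}
\sup_t\big|\#\{j:z_j<t\}/P-F(t)\big|<\gamma/4 .
\end{equation}
To see this, take each multiple $x$ of $\gamma/20$ in $[0,1]$. Apply Lemma~\ref{lem:conc} at the smallest $t\in\{0,\dots,2^h\}$ with $F(t)\ge x$ and at the largest with $F(t)\le x$. Monotonicity controls all other $t$.

Call the low test at $(i,t)$ \emph{doubtful} if $|F(t)-\rho_i|\le\gamma/4$. Call the high test doubtful if $|1-F(t)-\rho_i|\le\gamma/4$. Consider the algorithm that answers doubtful tests from the actual counts and all other tests from $F$. It agrees with Algorithm~\ref{alg:med} on \eqref{eq:unif}, so it suffices to prove that it is private.

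When one test at a node is doubtful, the other is not doubtful and fails. Hence one outcome of every doubtful test stops the algorithm, and the reachable nodes form a single path. This path is the same for both datasets. After a move to the right at a doubtful low test $(i,t)$, each later node $(i',t')$ has
\[
F(t')\ge F(t)\ge\rho_i-\gamma/4>\rho_{i'}+\gamma/4 .
\]
So the path has at most one doubtful low test, at $t_1$ say. Likewise it has at most one doubtful high test, at $t_2$. The output is a fixed function of their outcomes. We treat the case where both exist. With one, the same argument works in one dimension, and with none the output is constant.

\emph{Step 2: the two counts move in two directions.} Let $w=(\I\{f<t_1\},\I\{f\ge t_2\})$. The three values of $w(U,V)$ each have probability at least $0.26$. Its switching difference $D$ lies in $\{-2,\dots,2\}^2$. We claim that for an absolute $c_0>0$,
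\begin{equation}\label{eq:rank}
\Pr(x\cdot D\ne0)\ge c_0\qquad\text{for every nonzero }x\in\{-2,\dots,2\}^2 .
\end{equation}

Let $W=x\cdot w$ and $\beta=\Pr(x\cdot D\ne0)$. Fix $(u',v')$ at which the conditional probability of $x\cdot D\ne0$ is at most $\beta$. With $A_1(u)=W(u,v')-W(u',v')$ and $A_2(v)=W(u',v)$, we have $W(U,V)=A_1(U)+A_2(V)$ except with probability $\beta$. By symmetry, $W(U,V)=A(U)+A(V)$ except with probability $2\beta$, where $A=(A_1+A_2)/2$ takes values in a fixed finite set. So the law of $W(U,V)$ is within total variation distance $2\beta$ of a convolution square.

The law of $W(U,V)$ has two or three atoms, each of mass at least $0.26$. A convolution square never has exactly two atoms. If it has three, their masses are $p^2,2p(1-p),(1-p)^2$, one of which is at most $1/4$. The two families of laws are therefore disjoint. Both are compact, so they are at positive distance, which proves \eqref{eq:rank}.

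\emph{Step 3: shifting quadrants.} By \eqref{eq:rank}, some $d_1\ne0$ has $\Pr(D=d_1)\ge c_0/25$. Taking $x$ perpendicular to $d_1$ gives a linearly independent $d_2$ with the same property. Except with probability $Ce^{-cP}$, each occurs in at least $cP$ quadruples. Given such a $\Pi$ and the other coins, the sum of $w$ over the common partitions is
\[
S=s_0+B_1d_1+B_2d_2,
\]
where $B_1,B_2$ are independent symmetric binomials with at least $cP$ trials each.

Let $\Delta=|\det(d_1,d_2)|\ge1$. By Cramer's rule, each vector $v=(\pm\Delta,\pm\Delta)$ is an integer combination of $d_1,d_2$ with coefficients at most $4$ in absolute value. Lemma~\ref{lem:bin} gives $S\approx_{\epsilon,\delta/20}S+v$.

Each of the four joint outcomes is an event $\{S\in Q\}$ under $X$ and $\{S\in Q'\}$ under $X'$. Here $Q,Q'$ are quadrants of the same orientation whose corners differ by at most one in each coordinate. Thus $Q+v\subseteq Q'$ for a suitable $v$, and
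\[
\Pr(S\in Q)\le\Pr(S+v\in Q')\le e^\epsilon\Pr(S\in Q')+\delta/20 .
\]
Summing over outcomes and adding the exceptional probabilities proves the theorem. \qed

\subsection*{Proof of Theorem \ref{thm:gdp}}
Condition on the partner, and complement the votes if $y=0$. Since $\Gamma_\mu$ is concave, a conditional bound can be averaged over the partner. After renaming $P-1$ as $P$ and decreasing $\gamma$, it suffices to show, for every $G$ and every integer $k$ with $|k-P/2|\le2$, that
\[
\Pr(N\ge k)\le\Gamma_{(\kappa+\gamma)/\sqrt P}(\Pr(N>k))+e^{-c_\gamma P}.
\]
If no $c_\gamma,P_\gamma$ work, there is a sequence of counterexamples with $P\to\infty$ and $\Pr(N=k)\ge e^{-o(P)}$. Lemma~\ref{lem:conc} then gives $k-\E N=o(P)$, so $q\to1/2$. We obtain a contradiction by showing that, along a subsequence,
\begin{equation}\label{eq:goal}
\Delta:=\Phi^{-1}(\Pr(N\ge k))-\Phi^{-1}(\Pr(N>k))\le(\kappa+o(1))/\sqrt P .
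\end{equation}
Replacing $(N,k)$ by $(P-N,P-k)$ does not change $\Delta$, so assume $k\ge\E N$. By Lemma~\ref{lem:var}, $\sigma^2=\V N$ satisfies $(\kappa^{-2}-o(1))P\le\sigma^2\le P$.

\emph{Step 1: a local limit theorem under a tilt.} By Lemma~\ref{lem:cum}, $\Lambda''(t)=\sigma^2+O(|t|P)$. So $\Lambda'(t)=k$ has a solution with $0\le t=o(1)$. Reweight the law of $(\Pi,\xi)$ by $e^{tN-\Lambda(t)}$. Under this tilted law, let $p(j)$ be the probability that $N=k+j$, and let $\psi$ be the characteristic function of $N-k$. Lemma~\ref{lem:cum} gives $\psi(\omega/\sigma)\to e^{-\omega^2/2}$ for each fixed $\omega$.

The tilt multiplies probabilities by at most $e^{tP}=e^{o(P)}$. By Lemmas~\ref{lem:conc} and~\ref{lem:var}, at least $cP$ quadruples therefore have $D_i\ne0$, except with tilted probability $e^{-cP}$. Given $\Pi$, the coins are still independent, with success probabilities in $[1/3,2/3]$. The $i$th coin contributes a factor of modulus at most $\exp\{-c\sin^2(\omega D_i/2)\}$ to the conditional characteristic function. Since $|D_i|\le2$,
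\[
|\psi(\omega)|\le e^{-cP\sin^2\omega}+e^{-cP}.
\]
Apply Fourier inversion to $\{p(j)+p(j+1)\}/2$, whose transform is $\psi(\omega)(1+e^{-i\omega})/2$. The last factor vanishes at $\pm\pi$, so the range $\pi/2\le|\omega|\le\pi$ contributes $O(1/P)$. Dominated convergence on the remaining range yields
\begin{equation}\label{eq:llt}
\sup_j\big|\sigma\{p(j)+p(j+1)\}/2-\phi(j/\sigma)\big|\to0 .
\end{equation}

\emph{Step 2: parity.} We show that, along a subsequence,
\begin{equation}\label{eq:atom}
p(0)\le(\kappa+o(1))\,\phi(0)/\sqrt P .
\end{equation}
Pass to a subsequence on which $\Pr(D\text{ is odd})\to\beta$. If $\beta>0$, a positive fraction of the quadruples have $|D_i|=1$, except with exponentially small probability. Then $|\psi(\omega)|\le e^{-c'P\omega^2}+e^{-c'P}$ on $[-\pi,\pi]$, with $c'>0$ depending on $\beta$. Inversion gives $\sigma p(0)\to\phi(0)$, and \eqref{eq:atom} follows.

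If $\beta=0$, view $H=(-1)^G$ as a symmetric kernel under the uniform measure, with eigenvalues $\lambda_i$. We have $\sum\lambda_i^2=1$ and $\sum\lambda_i^4=\E(-1)^D\to1$. So $H$ is within $o(1)$ in $L^2$ of $\pm\chi(u)\chi(v)$ for some $\chi$ of norm one. Since $\E H=1-2q\to0$, we get $\E\chi\to0$. The row means of $H$ therefore tend to zero in $L^2$. Hence $\V d(U)\to0$, $\eta\to1/4$ and $\sigma\sim\sqrt P/2$. Now \eqref{eq:llt} gives
\[
p(0)\le(2+o(1))\phi(0)/\sigma=(4+o(1))\phi(0)/\sqrt P .
\]
As $4<\kappa$, \eqref{eq:atom} holds in this case too.

\emph{Step 3: tails.} Put $x=t\sigma$ and $A=e^{\Lambda(t)-tk}$. Lemma~\ref{lem:cum} gives $\log A=-(1+o(1))x^2/2$. We have $\Pr(N=k)=Ap(0)$, and
\begin{equation}\label{eq:tail}
\frac{\Pr(N>k)}{A}=\sum_{j\ge1}e^{-tj}p(j)\sim\int_0^\infty e^{-xv}\phi(v)\,dv=e^{x^2/2}\bar\Phi(x).
\end{equation}
To justify the equivalence, note that the integral has order $1/(1+x)$, that $t\to0$, and that $\sigma/(1+x)\to\infty$. For fixed $M$, group the terms with $j\le M\sigma/(1+x)$ in consecutive pairs and use \eqref{eq:llt}. Their sum differs from the corresponding part of the integral by $o(1/(1+x))$. If $x\ge1$, the remaining terms total at most $Ce^{-M/2}/x$, because $p(j)\le C/\sigma$. If $x\le1$, they total at most $C/M^2$ by Chebyshev's inequality. The same bounds hold for the rest of the integral. Letting $M\to\infty$ proves \eqref{eq:tail}.

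Let $r=\phi/\bar\Phi=-(\log\bar\Phi)'$. This function is increasing, $1$-Lipschitz, and of order $1+x$ for $x\ge0$. By \eqref{eq:atom} and \eqref{eq:tail},
\[
\frac{\Pr(N=k)}{\Pr(N>k)}\le(\kappa+o(1))\frac{r(x)}{\sqrt P}=o(1).
\]
Define $x'$ by $\bar\Phi(x')=\Pr(N\ge k)$. The estimates above give $\int_x^{x'}r=o(1+x^2)$. Hence $x'=x+o(1+x)$ and $r(x')\sim r(x)$. Since $\bar\Phi(x'+\Delta)=\Pr(N>k)$,
\[
\Delta\,r(x')\le\int_{x'}^{x'+\Delta}r=\log\Big(1+\frac{\Pr(N=k)}{\Pr(N>k)}\Big)\le(\kappa+o(1))\frac{r(x)}{\sqrt P}.
\]
This proves \eqref{eq:goal}. \qed

\subsection*{Proof of Theorem \ref{thm:opt}}
The upper bound follows from Theorem~\ref{thm:gdp} and \eqref{eq:convert}, because $e^{-c_\gamma P}\le\delta/2$ eventually.

For the lower bound, suppose nonconstant aggregators are $(\epsilon,\delta)$-DP along a sequence with $\epsilon\le\kappa'\sqrt{2L/P}$ and $\kappa'<\kappa$. Each is a function $A(N)$. Let $k\ge1$ be the least integer with $A(k)\ne A(0)$. The output event $E=\{A(N)\ne A(0)\}$ satisfies
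\[
\{N=k\}\subseteq E\subseteq\{N\ge k\}.
\]
Put $\ell=\lceil\sqrt{PL}\rceil$, so that $\sqrt{P\log P}\ll\ell\ll P$.

\emph{The datasets.} Use the vote $\I\{a_u+a_v>0\}$. Any real $a_u$ can be realized by nonnegative outcomes, and it can be lowered arbitrarily by raising one control outcome. Start with all $a_u=0$ if $k\le P/2$, and with all $a_u=-2$ otherwise. Raise the cells one at a time, the first $\ell$ to $10$ and the others to $1$. For every pairing, $N$ rises from $0$ to $P$ in steps of at most one. So after some number $m$ of raises,
\begin{equation}\label{eq:hit}
\Pr(N=k)\ge1/(2P+1).
\end{equation}
Call this dataset $X_0$. Lemma~\ref{lem:conc} shows that its mean count is $k+o(\ell)$.

For $j\le\ell$, obtain $X_j$ by lowering the first $j$ cells of $X_0$ to $-20$, and let $N_j$ be its count. Consecutive datasets differ in one record. On a common pairing, $N_j$ decreases in steps of at most one. If $j\ge m$, then $N_j=0$. If $j\le m$, then $N_0-N_j$ counts the pairs that meet the first $j$ cells, so $\E N_j=k-j+o(\ell)$.

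Apart from $o(P)$ cells, the vote or its complement indicates that both cells lie in a set of density $s$. Our choice of starting values ensures $s^2\ge1/2-o(1)$. Hence $\eta=s^2(1-s)^2+o(1)\le\kappa^{-2}+o(1)$, uniformly in $j\le\ell$. Pass to a subsequence on which $\eta\to\eta_0\le\kappa^{-2}$. By Lemmas~\ref{lem:var} and~\ref{lem:cum}, for each fixed real $\lambda$,
\begin{equation}\label{eq:mdp}
L^{-1}\log\E\exp\{\lambda L(N_j-\E N_j)/\ell\}\to\lambda^2\eta_0/2 .
\end{equation}

\emph{Case $\eta_0=0$.} Fix $y\in(0,1)$ and let $j=\lfloor y\ell\rfloor$. Either $N_j=0$, or Chernoff's bound and \eqref{eq:mdp} give $\Pr(N_j\ge k)\le\delta$ eventually. Apply \eqref{eq:group} to $X_0$ and $X_j$, using \eqref{eq:hit}. This gives $j\epsilon\ge L-O(\log P)$, that is, $\epsilon\ge(1-o(1))y^{-1}\sqrt{L/P}$. For small $y$ this is a contradiction.

\emph{Case $\eta_0>0$.} Now $m>\ell$ eventually, since otherwise $q$, and hence $\eta$, would be $o(1)$. Put $y_0=\sqrt{2\eta_0}<1$. By \eqref{eq:mdp} and the G\"artner--Ellis theorem, for fixed $y\in(0,1)$,
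\[
\Pr(N_{\lfloor y\ell\rfloor}\ge k)=\delta^{\,y^2/y_0^2+o(1)}.
\]
Take $0<y_1<y_0<y_2<1$ and $j_i=\lfloor y_i\ell\rfloor$. Then $N_{j_1}\ge k>N_{j_2}$ with probability $\delta^{y_1^2/y_0^2+o(1)}$. On this event, $N_j=k$ for some $j\in[j_1,j_2]$. Since $\ell=\delta^{-o(1)}$, some deterministic $j$ in that range has $\Pr(N_j=k)\ge\delta^{y_1^2/y_0^2+o(1)}$. On the other hand, $\Pr(N_{j_2}\ge k)\le\delta$. Applying \eqref{eq:group} to $X_j$ and $X_{j_2}$ yields
\[
\liminf\frac{\epsilon}{\sqrt{L/P}}\ge\frac{1-y_1^2/y_0^2}{y_2-y_1}.
\]
Let $y_2\downarrow y_0$ and then $y_1\uparrow y_0$. The right side tends to $2/y_0\ge\kappa\sqrt2$, a contradiction. \qed

\subsection*{Proof of Theorem \ref{thm:eff}}
\emph{Privacy.} The algorithm makes $T\le2P^{0.6}$ calls. By Theorem~\ref{thm:count} and composition, it suffices that
\[
\alpha P\ge C\sqrt{PT\log(2/\delta)\log(2T/\delta)}/\epsilon .
\]
The left side is $P^{0.95}$ and the right side is $O(P^{0.9})$.

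\emph{The window.} Measure all values in units in which $\theta=0$ and $s=1$. Let $H$ be the CDF of $f$ over all pairs of distinct cells. It is the average, over pairings, of empirical CDFs of $P$ independent draws from $F$. Jensen's inequality and the Dvoretzky--Kiefer--Wolfowitz inequality give
\begin{equation}\label{eq:H}
\E\sup|H-F|\le CP^{-1/2},\qquad\E|H(t)-F(t)|\le\sqrt{F(t)(1-F(t))/P}.
\end{equation}
Since $F$ is monotone and $\Phi$ is Lipschitz, $\sup|F-\Phi|\le C(\int|F-\Phi|)^{1/2}=o(P^{-1/4})$.

Given the data and the earlier calls, the raw count $N$ in a call at $t$ has mean $PH(t)$. So, using Lemma~\ref{lem:conc}, with probability tending to one,
\begin{equation}\label{eq:good}
\sup|H-\Phi|\le P^{-1/4},\qquad|N/P-H(t)|\le P^{-0.4}\ \text{in every call}.
\end{equation}
Each bisection ends with a bracket of length at most $1/P$. On \eqref{eq:good}, $l$ and $u$ therefore converge to the quartiles of $\Phi$, and $\hat s\to1$. It follows that $b-a=O(\log P)$, $H(a)<\alpha$ and $H(b)>1-\alpha$.

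\emph{The pairing error.} Let $J(x)=(\min\{\max\{x,\alpha\},1-\alpha\}-\alpha)/(1-2\alpha)$. The $\alpha$-trimmed mean $\theta_H$ of $H$ is the mean of the CDF $J\circ H$, so $\theta_H=b-\int_a^bJ(H(t))\,dt$. The integrand is monotone, so its Riemann sum has error at most $(b-a)/K$. Rounding the counts costs $O((b-a)/P)$. With $N_i$ the raw count at $t_i$, we get
\[
\theta_H-\hat\theta=\frac{b-a}{K}\sum_{i=1}^K\{J(N_i/P)-J(H(t_i))\}+o_p(P^{-1/2}).
\]

Consider first the points $t_i$ at which $H(t_i)$ is within $P^{-0.4}$ of $\alpha$ or $1-\alpha$. By \eqref{eq:good} and $\phi\ge c\min(\Phi,\bar\Phi)$, they lie in two intervals of length $O(P^{-1/4}/\alpha)=O(P^{-0.2})$. They contribute $O(P^{-0.6})$.

On \eqref{eq:good}, each other term equals $J'(H(t_i))\{N_i/P-H(t_i)\}$. Given the data and the window, these variables are independent and centered, with variance $O(1/P)$ by Lemma~\ref{lem:var}. They contribute $O_p(\log P/\sqrt{KP})$. Hence $\hat\theta=\theta_H+o_p(P^{-1/2})$.

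\emph{The trimming error.} Put $J_0(x)=J(x)-x$, so that $\bar f-\theta_H=\int J_0(H(t))\,dt$. For large $P$, the function $J_0$ is $1$-Lipschitz on $[0,1]$ and $4\alpha$-Lipschitz on $[\alpha,1-\alpha]$. Since $J_0(1-x)=-J_0(x)$, we have $\int J_0(\Phi)=0$. Therefore $|\int J_0(F)|\le\int|F-\Phi|=o(P^{-1/2})$.

Fix $M\ge1$. With probability tending to one, $H$ and $F$ lie in $[\alpha,1-\alpha]$ throughout $[-M,M]$. In that case,
\[
\int|J_0(H)-J_0(F)|\le4\alpha\int|H-F|+\int_{|t|>M}|H-F| .
\]
The third moment bound gives $F(t)(1-F(t))\le\min(1,C|t|^{-3})$, with $C$ depending on that bound. By \eqref{eq:H}, the right side has expectation $O((\alpha+M^{-1/2})P^{-1/2})$. Since $\alpha\to0$ and $M$ is arbitrary, $\theta_H=\bar f+o_p(P^{-1/2})$. \qed

\end{document}
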